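# Following Curved Regularization Paths on High-Dimensional Random Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosset proposed following a curved regularization path with one Newton step per value of the regularization parameter. The known guarantees for such methods deteriorate polynomially with the dimension. We show that on light-tailed random data this deterioration is at most polylogarithmic. Consider $l_2$-penalized logistic regression with $n$ independent sub-Gaussian observations of arbitrary covariance, overlapping classes, and effective dimension at most a small multiple of $n$. With high probability the path is holomorphic in a complex neighborhood of relative width of order $1/\sqrt{\log n}$. Newton steps of relative size $\epsilon$, from $n^{-3}$ up to that order, follow it with error $O(\epsilon^2\sqrt{\log n})$. From one solution, the whole path can be computed to high accuracy with one matrix factorization and polylogarithmically many passes over the data per doubling of the parameter. Similar bounds hold for log-concave designs and for polynomial kernels on Gaussian inputs. For Gaussian designs with single-index labels, $n/p$ bounded above 1 and a bounded path, we prove the same tracking bound for every convex penalty, including the $l_1$ norm, using one proximal Newton step per value and $\epsilon\ge\sqrt{\log n/n}$.

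## 1 Introduction

Let $(x_i,y_i)_{i=1}^n$ be independent copies of a pair $(x,y)$ with $x\in\mathbb R^p$, and let $X$ have rows $x_i'$. A convex loss $\ell$ and a convex penalty $J$ define the path

$$\hat\beta(\lambda)=\arg\min_\beta F_\lambda(\beta),\qquad F_\lambda=Q+\lambda J,\qquad Q(\beta)=\sum_i\ell(y_i,x_i'\beta).\tag{1}$$

For the lasso this path is piecewise linear, and it typically costs about as much as one least squares fit [6]. For the logistic loss it is curved. Rosset [18] asked whether curved paths can also be generated cheaply. He proved that one Newton step for each increment $\epsilon$ of $\lambda$ keeps the error at $O(\epsilon^2)$. His proof requires $\sqrt p\,\epsilon M\le 1/4$, where the constant $M$ involves third derivatives.

Later analyses have a similar dependence on the dimension. Take standard Gaussian rows, with $p$ and $\lambda$ of order $n$. The Newton continuation scheme of [14] is then guaranteed to halve $\lambda$ in $O(\sqrt p)$ steps. The bounds of [12, 22] for the whole path are polynomial in the inverse accuracy and involve Lipschitz constants of the Hessian. For the averaged loss, the global Lipschitz constant is of order $\sqrt p$ in this example.

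The difficulty is that moving $\beta$ by $\epsilon$ can move a single fitted value $x_i'\beta$ by $\epsilon\sqrt p$, after which the quadratic model of the loss is useless. We show that neither the path, nor its complex continuation, nor the Newton iterates move in such directions. What matters is the tail of the one-dimensional projections of $x$.

Put $\Sigma=\mathbb E\,xx'$ and $|v|_\Sigma^2=v'\Sigma v$, and let $L\in[1,\sqrt n]$ satisfy

$$\mathbb P\big(|x'v|>L|v|_\Sigma\big)\le n^{-10}\qquad\text{for every }v\in\mathbb R^p.\tag{2}$$

For sub-Gaussian rows $L=O(\sqrt{\log n})$ in any dimension. Our main result can be summarized as follows.

> For the $l_2$ penalty and a loss such as the logistic loss, suppose the Hessian near the path is comparable to $n\Sigma+\lambda I$. Then with high probability the path is holomorphic within relative distance of order $1/L$ of the real axis, and single Newton steps of relative size $\epsilon$ up to that order follow it with error $O(L\epsilon^2)$.

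This needs no model for $y$ given $x$, no independence between predictors, and no bound on the condition number of $\Sigma$. A second theorem treats arbitrary convex penalties on Gaussian designs.

Section 2 describes the algorithms and earlier work. Section 3 gives the consequences for logistic regression and shows that the dependence on $L$ is sharp. Section 4 contains the general theorems and their proofs, and Section 5 discusses what remains open.

## 2 Path following algorithms

Write $\ell_i=\ell(y_i,\cdot)$ and $\psi_i=\ell_i'$. We assume that $\ell_i$ is convex and nonnegative, that $\ell_i(0)\le1$, and that $\psi_i$ extends holomorphically to $|\operatorname{Im}m|<1$ with $|\psi_i|\le1$. The logistic loss $\log(1+e^{-ym})$, $y=\pm1$, satisfies these conditions. By Cauchy's estimates, $0\le\psi_i'\le1$ on $\mathbb R$, and $\psi_i''$ and $\psi_i'''$ are bounded by absolute constants on $|\operatorname{Im}m|\le1/2$.

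Functions and products of vectors are taken entrywise, and $|\cdot|$ is the Euclidean norm. We fix $0<\lambda_0<\lambda_{\max}$ with $T=\log(\lambda_{\max}/\lambda_0)\le n$, and use the grid $\lambda_t=\lambda_0e^{t\epsilon}\le\lambda_{\max}$. The first algorithm is that of [18], run on this geometric grid with $J(\beta)=|\beta|^2/2$.

**Algorithm 1** *One Newton step per grid point*

1. *Set $\beta_0=\hat\beta(\lambda_0)$.*
2. *For $t=1,2,\dots$ set $\beta_t=\beta_{t-1}-[\nabla^2F_{\lambda_t}(\beta_{t-1})]^{-1}\nabla F_{\lambda_t}(\beta_{t-1})$.*

### 2.1 The $l_1$ norm and other convex penalties

When $J$ is not differentiable, we expand only the loss. This is the proximal Newton step [9, 11].

**Algorithm 2** *One proximal Newton step per grid point*

1. *Set $\beta_0=\hat\beta(\lambda_0)$.*
2. *For $t=1,2,\dots$ let $\beta_t$ minimize $\lambda_tJ$ plus the second-order Taylor polynomial of $Q$ at $\beta_{t-1}$.*

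For the $l_1$ norm, each step is a weighted lasso problem. It agrees with the active set step of [18] when the sign pattern does not change.

### 2.2 Computational considerations

For the $l_2$ penalty and bounded conditioning, Algorithm 1 needs $O(L)$ steps per doubling of $\lambda$. Holomorphy also controls the path between grid points: Chebyshev interpolation of $O(L\log(n/\gamma))$ solutions per doubling recovers all of it to accuracy $\gamma$. These solutions can be found by the iteration

$$\beta\leftarrow\beta-(X'X+\lambda I)^{-1}\nabla F_\lambda(\beta),\tag{3}$$

which uses the fixed Hessian bound of [4]. One singular value decomposition of $X$ serves every $\lambda$. Each iteration then costs $O(np)$ arithmetic operations, which we call a pass.

### 2.3 Connection to earlier work

Algorithm 1 is a continuation method [1]. Deterministic analyses of related schemes appear in [12, 14, 21, 22]. Approximating a path in a polynomial basis is studied in [5], where analyticity gives fast rates with problem-dependent constants. Our contribution is to bound the width of the region of analyticity in high dimension.

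The proofs borrow from high-dimensional statistics. Lemma 3 is the leave-one-out expansion of [7, 8], also used in [16, 19]. Running an algorithm on leave-one-out samples to control its iterates is the method of [13]. We use a norm on leave-one-out arrays that is closed under products, which lets the argument run to all orders and for complex $\lambda$. For general penalties we use Gaussian divergence identities in the spirit of [2, 3].

## 3 Example: $l_2$- and $l_1$-penalized logistic regression

Let $\mathrm{df}(\lambda)=\operatorname{tr}\,n\Sigma(n\Sigma+\lambda I)^{-1}$. Fix constants $A\ge2$, $B\ge1$ and $\kappa\ge1/2$, and consider three assumptions.

- **(A1) Tails.** $(\mathbb E|x'v|^q)^{1/q}\le Aq^\kappa|v|_\Sigma$ for all $v$ and all $q\ge2$.
- **(A2) Overlap.** $\mathbb P(yx'v\le-|v|_\Sigma/A)\ge1/A$ for all $v$.
- **(A3) Effective dimension.** $\mathrm{df}(B\lambda_0)\le c_0n$, where $c_0>0$ is a small constant depending only on $A$.

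Assumption (A1) holds with $\kappa=1/2$ for sub-Gaussian rows and with $\kappa=1$ for log-concave rows. By hypercontractivity, it holds with $\kappa=k/2$ for the features of a polynomial kernel of degree $k$ on Gaussian inputs.

Given (A1), the Paley–Zygmund inequality yields (A2), with a larger $A$, for a logistic model with bounded $|\beta^*|_\Sigma$. It also does so for any model in which both labels have conditional probability bounded below.

Assumption (A3) holds for every $\lambda_0>0$ if $p\le c_0n$. With a suitable $B$, it holds for every $p$ if $\lambda_0$ is at least a fixed multiple of $\operatorname{tr}\Sigma$.

**Corollary 1** *Consider the logistic loss and the $l_2$ penalty under (A1)–(A3). Let $s_n=C\sqrt{\log n}$ if $\kappa=1/2$ and $s_n=(\log n)^C$ otherwise, with $C=C(A,B,\kappa)$. Fix $\epsilon\in[n^{-3},1/s_n]$. For $n\ge n_0(A,B,\kappa)$, the following hold with probability at least $1-2/n$.*

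1. *For each $\lambda\in[\lambda_0,\lambda_{\max}]$, the path extends holomorphically to $|\zeta/\lambda-1|<1/s_n$.*
2. *Algorithm 1 has $|\beta_t-\hat\beta(\lambda_t)|_\Sigma\le s_n\epsilon^2$, and error at most $s_n^2\epsilon^2$ in every fitted value.*
3. *Given $\hat\beta(\lambda_0)$, the whole path can be computed to accuracy $\gamma\in(0,1)$ with one singular value decomposition and $O(s_n(1+T)\log^2(n/\gamma))$ passes.*

This follows from Theorem 2 and Proposition 9. For the $l_1$ penalty on Gaussian designs, Theorem 7 gives the corresponding bound on $|\beta_t-\hat\beta(\lambda_t)|_\Sigma$.

**The dependence on $L$ is sharp.** Let $p=2$, $y=1$ and $a=e_1-e_2$, and let $\Lambda\to\infty$ with $\Lambda=o(\sqrt n)$. Let $x=\Lambda a$ with probability $\Lambda^{-2}$, and otherwise let $x$ be $e_1$ or $2e_2$ with equal probability. Then $\Sigma\asymp I$ and (2) holds with $L=O(\Lambda)$. With probability tending to one, the three counts are asymptotic to their means. For $\lambda=ns$ with $s\asymp1$, the Hessian is then of order $nI$ everywhere.

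The rare points contribute $O(n/\Lambda)$ to the gradient. Hence $\hat\beta=(b_1(s),b_2(s))+o(1)$, where

$$2sb_1(1+e^{b_1})=1,\qquad sb_2(1+e^{2b_2})=1.$$

The difference $b_1-b_2$ has a simple zero $s_0$, at which $e^{b_1}=1+\sqrt2$. So the fitted value of the rare points equals 1 at some $s=s_0+o(1)$.

Work at this point, and let dots denote derivatives in $\log\lambda$. The Hessian is $H=H_0+O(n)aa'$, where $H_0$ omits the rare points. The Sherman–Morrison formula gives $|a'\dot\beta|\asymp|a'H_0^{-1}\lambda\hat\beta|\asymp1$. Since $\psi''(1)\ne0$, the vector

$$w=H^{-1}X'\big(\psi''(X\hat\beta)(X\dot\beta)^2\big)$$

satisfies $|w|\asymp|a'w|\asymp\Lambda$.

A Newton step from the exact solution has error $\frac12\epsilon^2w+O(\epsilon^3)$ as $\epsilon\to0$. This is of order $\Lambda\epsilon^2$ in norm and $\Lambda^2\epsilon^2$ at the rare points, matching Theorem 2(b). Also $\ddot\beta=-w+O(1)$. By Cauchy's estimate, the first bound of Theorem 2(a) can therefore hold only up to relative radius $O(1/\Lambda)$.

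## 4 Theoretical closeness results

### 4.1 The $l_2$ penalty

Let $J(\beta)=|\beta|^2/2$ and $S_\lambda=n\Sigma+\lambda I$, and put $\|v\|_\lambda=|S_\lambda^{1/2}v|/\sqrt n\ge|v|_\Sigma$. A superscript $i$ marks an object computed without observation $i$.

We call the sample **$K$-regular at $\lambda$** if

- (i) $X'X\preceq KS_\lambda$, and
- (ii) $\nabla^2F_\lambda^i(\beta)\succeq S_\lambda/K$ for every $i$ and every $\beta$ with $\|\beta-\hat\beta(\lambda)\|_\lambda^2\le1/K$.

These conditions involve only second derivatives.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let the loss be as in Section 2 and assume (2). Let $K\ge2$, $M=K^C$ and $n\ge M$, and fix $\epsilon\in[n^{-3},1/(ML)]$. Outside an event of probability $1/n$, if the sample is $K$-regular throughout $[\lambda_0,\lambda_{\max}]$, then:*

*(a) For each $\lambda$ in this interval, $\hat\beta$ extends holomorphically to $|\zeta/\lambda-1|<1/(ML)$, where*

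$$\|\hat\beta(\zeta)-\hat\beta(\lambda)\|_\lambda\le M|\zeta/\lambda-1|,\qquad\|X(\hat\beta(\zeta)-\hat\beta(\lambda))\|_\infty\le ML|\zeta/\lambda-1|.$$

*(b) The iterates of Algorithm 1 satisfy*

$$\|\beta_t-\hat\beta(\lambda_t)\|_{\lambda_t}\le ML\epsilon^2,\qquad\|X(\beta_t-\hat\beta(\lambda_t))\|_\infty\le ML^2\epsilon^2.$$

*(c) Given $K$, $L$, $\hat\beta(\lambda_0)$ and $\gamma\in(0,1)$, one singular value decomposition and $ML(1+T)\log^2(n/\gamma)$ passes produce a piecewise polynomial path. At every $\lambda$ in the interval, its error is at most $\gamma$ in $\|\cdot\|_\lambda$ and in each fitted value.*

**Proof** We write $a\lesssim b$ if $a\le K^{C'}b$ for an absolute constant $C'$. The exponent $C$ is chosen last.

At a given $\lambda$ we use the coordinates $S_\lambda^{1/2}\beta$. The design becomes $Z=XS_\lambda^{-1/2}$, with rows $z_i'$ and $\|Z\|^2\le K$. The penalty term has Hessian $D=\lambda S_\lambda^{-1}\preceq I$. Let $b$ and $b^i$ be the solutions in these coordinates. Since $F_\lambda(0)\le n$,

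$$|Db|^2\le b'Db\le2n,\qquad|Db^i|^2\le2n.\tag{4}$$

Put $\delta=L/\sqrt n\le1$. Randomness enters only through the following consequence of (2). If $v\in\mathbb C^p$ is a function of the observations other than the $i$th, then

$$|z_i'v|\le\delta|v|\quad\text{except with probability }2n^{-10}.\tag{5}$$

We assume (5) whenever we invoke it, and count the invocations at the end.

**Lemma 3** *$|b-b^i|\lesssim1$, and $|z_j'(b-b^i)|\lesssim\delta$ for all $j\ne i$.*

*Proof.* We have $\nabla F^i(b)=az_i$ with $a=-\psi_i(z_i'b)\in[-1,1]$. By (ii), $F^i$ is $1/K$-strongly convex on the ball of radius $\sqrt{n/K}$ about $b$. Since $n\ge M$, its minimizer lies in this ball and $|b-b^i|\lesssim1$.

Let $H^i=\nabla^2F^i(b^i)$ and $h=(H^i)^{-1}z_i$, so that $|h|\lesssim1$. Applying (5) to $(H^i)^{-1}z_j$ gives $|z_j'h|\lesssim\delta$ for $j\ne i$. By Taylor's formula,

$$|\nabla F^i(b^i+ah)-az_i|\lesssim\Big(\sum_{j\ne i}(z_j'h)^4\Big)^{1/2}\lesssim\delta.$$

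Strong convexity gives $|b-b^i-ah|\lesssim\delta$, and the second claim follows. ∎

We now carry each vector together with its leave-one-out versions. An *array* is a tuple $\mathbf v=(v,v^1,\dots,v^n)$ of vectors, with norm

$$[\mathbf v]=\max\Big(\delta|v|,\ \max_i|v-v^i|\Big).$$

Note that $\delta|v^i|\le2[\mathbf v]$. By (4) and Lemma 3, the array $\mathbf b=(b,b^i)$ has $[D\mathbf b]\lesssim L$.

An array in $\mathbb C^p$ is *fair* if $|z_i'v^i|\le\delta|v^i|$ for all $i$. An array in $\mathbb C^n$ is *punctured* if $(u^i)_i=0$ for all $i$. Let $Z^i$ be $Z$ with row $i$ set to zero. Define $Z\mathbf v=(Zv,Z^iv^i)$, which is punctured, and $Z'\mathbf u=(Z'u,Z'u^i)$. Put $\mathbf m=Z\mathbf b$.

**Lemma 4** *Let $\mathbf v$ be fair, and let $\mathbf u$ and $\tilde{\mathbf u}$ be punctured.*

1. *$[Z\mathbf v]\lesssim[\mathbf v]$ and $[Z'\mathbf u]\lesssim[\mathbf u]$.*
2. *$\|u\|_\infty\le[\mathbf u]$, $\|u^i\|_\infty\le2[\mathbf u]$, and $[\mathbf u\tilde{\mathbf u}]\le3[\mathbf u][\tilde{\mathbf u}]$.*
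3. *Let $f_1,\dots,f_n$ be bounded and Lipschitz on $\mathbb R\times\{|u|\le1/2\}$, with absolute constants. If $[\mathbf u]\le1/4$, then $[f(\mathbf m,\mathbf u)\tilde{\mathbf u}]\lesssim[\tilde{\mathbf u}]$.*
4. *Let $w,w^i\in[0,1]^n$ satisfy $|w_j-w_j^i|\lesssim\delta$ for $j\ne i$. Suppose that $H=Z'\operatorname{diag}(w)Z+D$ and $H^i=(Z^i)'\operatorname{diag}(w^i)Z^i+D$ have inverses of norm $\lesssim1$. If $Hv=g$ and $H^iv^i=g^i$ for all $i$, then $[\mathbf v]\lesssim[\mathbf g]$.*

*Proof.* Part 1 follows from $\|Z\|^2\le K$ and $|Zv-Z^iv^i|\le\sqrt K|v-v^i|+|z_i'v^i|$.

For part 2, use $u_i=(u-u^i)_i$ and $u\tilde u-u^i\tilde u^i=u(\tilde u-\tilde u^i)+(u-u^i)\tilde u^i$.

For part 3, put $f=f(m,u)$ and $f^i=f(m^i,u^i)$. Outside coordinate $i$, the vector $f-f^i$ has Euclidean norm $\lesssim1$ by Lemma 3. Now write

$$f\tilde u-f^i\tilde u^i=f(\tilde u-\tilde u^i)+(f-f^i)\tilde u^i.$$

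The vector $\tilde u^i$ vanishes at $i$ and has entries at most $2[\tilde{\mathbf u}]$, which gives the claim.

For part 4, we have $|v|\lesssim|g|$, $|v^i|\lesssim|g^i|$ and

$$H(v-v^i)=g-g^i-w_i(z_i'v^i)z_i-(Z^i)'\operatorname{diag}(w-w^i)Z^iv^i.$$

The last two terms have norm $\lesssim\delta|v^i|\lesssim[\mathbf g]$. ∎

By Lemma 3, part 4 applies to the Hessians at the exact solutions. From now on $H$ and $H^i$ denote these Hessians.

**Lemma 5** *Part (a) holds.*

*Proof.* Fix $\lambda$ and write $\zeta=\lambda(1+\tau)$. The stationarity equation for $b+v$ at $\zeta$ is $v=\Phi_\tau(v)$, where

$$\Phi_\tau(v)=-H^{-1}\Big[Z'\big(f(m,Zv)(Zv)^2\big)+\tau D(b+v)\Big],\qquad f_j(m,u)=\int_0^1(1-s)\psi_j''(m+su)\,ds.$$

On the convex set $\mathcal D=\{v\in\mathbb C^p:\|Zv\|_\infty\le\rho\}$, with $\rho\le1/2$, the derivative of $\Phi_\tau$ has Euclidean operator norm $\lesssim\rho+|\tau|$. Choose $\rho=K^{-C_1}$ so that this norm is at most $1/2$ for $|\tau|\le\rho$. We must show that $\mathcal D$ contains a fixed point.

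Let $r=K^{-C_2}/L$ with $C_2$ large, and take a $1/n$-net of the disc $|\tau|\le r$ with at most $n^2$ points. For $\tau$ in the net, iterate $\Phi_\tau$ from 0 for $n$ steps. Do the same for each leave-one-out problem, setting the next iterate to 0 whenever $\|Z^iv^i\|_\infty>1/2$. The iterate $v_k^i$ does not depend on observation $i$, so (5) makes the arrays $\mathbf v_k$ fair. As long as $[Z\mathbf v_k]\le1/4$, Lemma 4 gives

$$[\mathbf v_{k+1}]\le M_0\big([\mathbf v_k]^2+|\tau|(L+[\mathbf v_k])\big),\qquad1\le M_0\lesssim1.$$

For $C_2$ large, induction yields $[\mathbf v_k]\le2M_0L|\tau|$ and $[Z\mathbf v_k]\le\rho/2$ for all $k\le n$. In particular $\|Zv_k\|_\infty\le\rho/2$.

The contraction property now gives $|\Phi_\tau(v_n)-v_n|\lesssim2^{-n}\sqrt n$. If $|\tau'|\le r$ and $|\tau'-\tau|\le1/n$, then (4) gives $|\Phi_{\tau'}(v_n)-v_n|\lesssim n^{-1/2}$. Consider the Euclidean ball about $v_n$ whose radius is twice this residual. It lies in the interior of $\mathcal D$, since $n\ge M$, and $\Phi_{\tau'}$ maps it into itself.

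So for every $|\tau|\le r$ there is a fixed point $v(\tau)$ in the interior of $\mathcal D$, and it is unique in $\mathcal D$. It is holomorphic in $\tau$ by the implicit function theorem. For real $\tau$ it is real by uniqueness, so it gives the solution of (1). Also $|v(\tau)|\le2|\Phi_\tau(0)|\lesssim\sqrt n\,|\tau|$.

Apply this at values of $\lambda$ spaced by the ratio $1+r/4$. Every disc of relative radius $r/2$ centered in $[\lambda_0,\lambda_{\max}]$ lies in one of the resulting discs. The Schwarz lemma, with the bounds $|v|\lesssim r\sqrt n$ and $\|Zv\|_\infty\le\rho$, gives the two inequalities in (a). ∎

**Lemma 6** *Part (b) holds.*

*Proof.* Run Algorithm 1 also on each leave-one-out sample. Let $\mathbf e_t$ be the array of differences between iterates and exact solutions at $\lambda_t$. Let $\mathbf b_t$ be the array of exact solutions, and put $\mathbf d=\mathbf b_{t-1}-\mathbf b_t$. By (5), $\mathbf e_t$ and $\mathbf d$ are fair. We use the coordinates of $\lambda_t$, which changes the norms taken at $\lambda_{t-1}$ by a factor of at most 2 and preserves fairness.

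Subtracting the two stationarity equations gives

$$\bar Hd=(1-e^{-\epsilon})Db_{t-1},$$

where $\bar H$ is the average of $\nabla^2F_{\lambda_t}$ between the two solutions. The same identity holds without observation $i$. The right side equals $\nabla F_{\lambda_t}(b_{t-1})$ and has norm $\lesssim\epsilon\sqrt n$. Hence $|d|\lesssim\epsilon\sqrt n$, and all these segments lie in the ball of (ii). Lemma 3 at the two endpoints shows that the averaged weights satisfy the hypothesis of Lemma 4(4). Therefore $[\mathbf d]\lesssim L\epsilon$.

Let $\mathbf u=Z\mathbf e_{t-1}+Z\mathbf d$, so that $[\mathbf u]\lesssim[\mathbf e_{t-1}]+L\epsilon$. With $m=Zb_t$, the Newton step reads

$$Z'\big[\psi(m+u)+\psi'(m+u)(Ze_t-u)\big]+D(b_t+e_t)=0.$$

Subtracting $Z'\psi(m)+Db_t=0$ gives

$$He_t=Z'\Big[u^2\int_0^1s\,\psi''(m+su)\,ds-u\,(Ze_t)\int_0^1\psi''(m+su)\,ds\Big],$$

and likewise without observation $i$. If $[\mathbf u]\le1/4$, Lemma 4 yields

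$$[\mathbf e_t]\lesssim[\mathbf u]^2+[\mathbf u][\mathbf e_t].$$

Suppose $[\mathbf e_{t-1}]\le L\epsilon$, as is true for $t=1$. Since $L\epsilon\le1/M$, the last term can be absorbed, and $[\mathbf e_t]\lesssim L^2\epsilon^2$. For $C$ large this is again at most $L\epsilon$, so the bound holds for all $t$. Finally $\|e_t\|_{\lambda_t}\le[\mathbf e_t]/L$ and $\|Ze_t\|_\infty\lesssim[\mathbf e_t]$. ∎

For (c), let $M_1\lesssim1$ be a constant for which (a) holds. Split the range of $\lambda$ into intervals of relative length at most $1/(10K^2M_1L)$. On each of them, (a) shows that interpolation at $k$ Chebyshev nodes has error $O(k\,2^{-k})$ in $\|\cdot\|_\lambda$. It suffices to take $k=O(\log(n/\gamma))$ and to solve at each node to accuracy $\gamma/(kn^2)$.

Visit the nodes in order, starting (3) from the previous output. The initial error is at most $K^{-2}$. On the ball of (ii), the matrix $P=X'X+\lambda I$ satisfies

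$$S_\lambda/K\preceq\nabla^2F_\lambda\preceq P\preceq(K+1)S_\lambda.$$

So (3) stays in that ball and contracts the error in the $P$-norm by the factor $1-1/(2K^2)$. Each node takes $O(K^2\log(n/\gamma))$ passes, which proves (c).

It remains to count the uses of (5). Lemma 5 uses $O(n^{5/2})$ values of $\lambda$, with $O(n^4)$ invocations each. Lemma 6 uses $O(n^4)$ grid points, with $O(n^2)$ invocations each. The total failure probability is below $1/n$. This proves Theorem 2. ∎

### 4.2 Arbitrary convex penalties

For a nonsmooth penalty, the expansion in Lemma 3 is not available. On Gaussian designs we use a different fact. The feedback of an observation on its own fitted value is governed by one scalar that all observations share, and a typical observation shows that this scalar changes slowly.

**Theorem 7** *Let $x\sim N(0,\Sigma)$ with $\Sigma\succ0$, and let the conditional law of $y\in\{\pm1\}$ depend on $x$ through one fixed linear form. Take the logistic loss and any fixed convex $J:\mathbb R^p\to[0,\infty)$. Let $K\ge1$ and $n\ge(1+1/K)p$. There are $c,C,n_0$, depending only on $K$, with the following property. Let $n\ge n_0$ and*

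$$\sqrt{\log n/n}\le\epsilon\le c/\sqrt{\log n}.$$

*Outside an event of probability $1/n$, if the solutions at all grid points exist and satisfy $|\hat\beta(\lambda_t)|_\Sigma\le K$, then Algorithm 2 satisfies*

$$|\beta_t-\hat\beta(\lambda_t)|_\Sigma\le C\epsilon^2\sqrt{\log n}\qquad\text{for all }t.$$

We need a tail bound that follows from the Gaussian change of variables formula, as in [17].

**Lemma 8** *Let $g$ be standard Gaussian in $\mathbb R^d$, and let $f:\mathbb R^d\to\mathbb R^d$ be $C^1$, with Jacobian of Frobenius norm at most $s$ everywhere. Put $\Delta=g'f(g)-\operatorname{div}f(g)$. For $r>0$ and $u\ge1$,*

$$\mathbb P\big(|f(g)|\le r,\ |\Delta|>2r\sqrt u+4su\big)\le2e^{-u}.$$

*Proof.* If $|a|s\le1/2$, then $g\mapsto g+af(g)$ is a diffeomorphism. Hence

$$\mathbb E\big[e^{-ag'f-a^2|f|^2/2}\det(I+a\nabla f)\big]=1.$$

The series for the logarithm gives $\log\det(I+a\nabla f)\ge a\operatorname{div}f-a^2s^2$. So $\mathbb E[e^{-a\Delta};\,|f|\le r]\le e^{a^2r^2/2+1/4}$. Apply Markov's inequality with $a=\pm\min(\sqrt u/r,\,1/(2s))$. ∎

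**Proof of Theorem 7** Constants depend only on $K$. Algorithm 2 commutes with linear changes of coordinates. We may therefore assume that $\Sigma=I$ and that the labels depend only on the first column of $X$.

*Step 1: localization.* For a small $\theta>0$ and $k=1,2$, let $\mathcal G_k$ be the set of matrices such that $\|X\|\le3k\sqrt n$ and every submatrix of at least $(1-\theta)n$ rows has least singular value at least $\theta\sqrt n/k$. The standard Gaussian singular value bounds and a union bound give $\mathbb P(\mathcal G_1)\ge1-e^{-cn}$. Singular values are 1-Lipschitz. So there is a $C^1$ function $\chi$ of $X$ with values in $[0,1]$, equal to 1 on $\mathcal G_1$, supported inside $\mathcal G_2$, and with $|\nabla\chi|\le C/\sqrt n$.

If $X\in\mathcal G_2$ and $|\beta|\le3K$, all but $\theta n$ fitted values are bounded by $C$, so $\nabla^2Q(\beta)\succeq cnI$. Put $R(\beta)=n(|\beta|-2K)_+^3$. Then $Q+R$ is $cn$-strongly convex on all of $\mathbb R^p$.

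*Step 2: an auxiliary sequence.* Let $\eta=C_1\epsilon\sqrt{\log n}$, with $C_1$ chosen in Step 4. The upper bound on $\epsilon$ makes $\eta$ as small as needed. Let $\omega$ be a smooth bump that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$q_i(a,b)=\big[\psi_i(b)-\psi_i(a)-\psi_i'(a)(b-a)\big]\,\omega\big((b-a)/\eta\big).$$

Then $|q_i|\le C\eta\min(\eta,|b-a|)$ and $|\nabla q_i|\le C\eta$. For $X\in\mathcal G_2$, define $\tilde\beta_t$ and $m_t=X\tilde\beta_t$ by

$$0\in X'\phi_t+\nabla R(\tilde\beta_t)+\lambda_t\partial J(\tilde\beta_t),\qquad\phi_t=\psi(m_t)-q(m_{t-1},m_t),\tag{6}$$

omitting $q$ when $t=0$. This is the optimality condition of a $cn$-strongly convex function, so $\tilde\beta_t$ is well defined.

Suppose $X\in\mathcal G_1$ and $|\hat\beta(\lambda_t)|\le K$ for all $t$. At $\hat\beta(\lambda_{t-1})$, the function $F_{\lambda_t}$ has the subgradient $(1-e^\epsilon)\nabla Q$, of norm at most $C\epsilon n$. So consecutive exact solutions differ by at most $C\epsilon$. By (6) and strong convexity, $|\tilde\beta_t-\hat\beta(\lambda_t)|\le C\eta|\tilde\beta_t-\tilde\beta_{t-1}|$. Induction gives $|\tilde\beta_t-\hat\beta(\lambda_t)|\le C\eta\epsilon$ and

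$$|\tilde\beta_t|<2K,\qquad|\tilde\beta_t-\tilde\beta_{t-1}|<C_0\epsilon\qquad\text{for all }t.\tag{7}$$

Let $G=\max_t\|m_t-m_{t-1}\|_\infty$. If $G\le\eta$ and (7) holds, then (6) is exactly the proximal Newton step, and $\tilde\beta_t=\beta_t$. It therefore suffices to show that

$$\mathbb P\big(X\in\mathcal G_1,\ (7)\text{ holds},\ G>\eta\big)\le1/(2n).\tag{8}$$

In proving (8) we may assume that $J$ is smooth. Indeed, mollifications of $J$ converge to it locally uniformly, so their auxiliary sequences converge by strong convexity. The inequalities defining the event are strict, and Fatou's lemma applies.

We may also assume that (7) holds for at least one data set with $X\in\mathcal G_1$, since otherwise the event is empty. By (6), $|\nabla(R+\lambda_tJ)(\tilde\beta_t)|\le Cn$ for every data set with $X\in\mathcal G_2$. Comparing two data sets, and using the monotonicity of $\nabla J$ and the growth of $\nabla R$, gives $|\tilde\beta_t|\le C$ throughout $\mathcal G_2$.

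*Step 3: differentiation in one row.* Perturb $x_i$ in a direction $\xi$ with $\xi_1=0$, keeping the labels fixed. Differentiating (6) gives

$$H_t\,d\tilde\beta_t+N_t\,d\tilde\beta_{t-1}=-\phi_{t,i}\,\xi-(c_{t,i}'\xi)\,x_i.$$

Here $H_t\succeq cnI$, $\|N_t\|\le C\eta n$, $N_0=0$ and $|c_{t,i}|\le C$. The matrices $H_t$ and $N_t$ are the same for every $i$. Solving the recursion,

$$d\tilde\beta_t=-\sum_{s\le t}A_{ts}\big(\phi_{s,i}\,\xi+(c_{s,i}'\xi)\,x_i\big),\qquad A_{tt}=H_t^{-1},\quad\|A_{ts}\|\le\frac Cn(C\eta)^{t-s}.$$

Since $p\le n$ and $|x_i|\le C\sqrt n$, this Jacobian has Frobenius norm at most $C/\sqrt n$. Let $a_{ts}$ be the trace of $A_{ts}$ over coordinates $2,\dots,p$. Then $a_{tt}\ge0$ and $|a_{ts}|\le C(C\eta)^{t-s}$. The divergence of $\tilde\beta_t$ in these coordinates is

$$-\sum_sa_{ts}\phi_{s,i}+O(n^{-1/2}).$$

Condition on the labels and on all entries of $X$ except the last $p-1$ entries of $x_i$. Apply Lemma 8 to the last $p-1$ coordinates of $\chi\cdot(\tilde\beta_t-\tilde\beta_{t-1})$, with $r=C_0\epsilon$, $s=C/\sqrt n$ and $u=6\log n$. Take a union bound over $i$ and the at most $n^2$ steps, and include the event $\max_i|x_{i1}|\le C\sqrt{\log n}$.

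On $\mathcal G_1$ we have $\chi=1$ and $\nabla\chi=0$. Also $\log n/\sqrt n\le\epsilon\sqrt{\log n}$. So, outside an event of probability $1/(2n)$, the conditions $X\in\mathcal G_1$ and (7) imply

$$m_{t,i}-m_{t-1,i}+\sum_sa_{ts}\phi_{s,i}-\sum_sa_{t-1,s}\phi_{s,i}=O(\epsilon\sqrt{\log n})\quad\text{for all }i,t.\tag{9}$$

*Step 4: the shared scalar.* Put $\Gamma_t=\sum_sa_{ts}$, so that $-C\eta\le\Gamma_t\le C$. We have $\phi_{s,i}=\psi_i(m_{t,i})+O(\eta^2+(t-s)G)$. The decay of $a_{ts}$ then gives

$$\sum_sa_{ts}\phi_{s,i}=\Gamma_t\psi_i(m_{t,i})+O(\eta^2+\eta G).$$

Let $E=\epsilon\sqrt{\log n}+\eta^2+\eta G$. By the mean value theorem, (9) becomes

$$(1+\Gamma_tw_{t,i})(m_{t,i}-m_{t-1,i})+(\Gamma_t-\Gamma_{t-1})\psi_i(m_{t-1,i})=O(E),\qquad w_{t,i}\in[0,1].\tag{10}$$

By (7) and $\|X\|\le3\sqrt n$, some index $i$ has both $|m_{t-1,i}|\le C$ and $|m_{t,i}-m_{t-1,i}|\le C\epsilon$. For the logistic loss, $|\psi_i(m_{t-1,i})|\ge c$ at this index. So (10) gives $|\Gamma_t-\Gamma_{t-1}|\le CE$.

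Now use (10) for every $i$, with $1+\Gamma_tw_{t,i}\ge1/2$. This gives $G\le C_2E$, where $C_2$ does not depend on $C_1$. Choose $C_1=4C_2$, and then $c$ so that $\eta\le1/(4C_2)$. We obtain $G\le\eta/2+G/4$, hence $G\le\eta$. This proves (8). ∎

### 4.3 Verifying the regularity conditions

**Proposition 9** *Consider the logistic loss and the $l_2$ penalty under (A1)–(A3), with $n$ large. Then (2) holds with $L=O((\log n)^\kappa)$. With probability at least $1-1/n$, the sample is $K$-regular at every $\lambda\ge\lambda_0$, where $K=O(1)$ if $\kappa=1/2$ and $K=O((\log n)^{2\kappa+1})$ in general. Constants depend only on $A$, $B$ and $\kappa$.*

**Proof** The bound on $L$ is Markov's inequality with $q$ of order $\log n$.

It suffices to prove (i) at $\lambda_0$. The vector $z=S_{\lambda_0}^{-1/2}x$ has $n\,\mathbb Ezz'\preceq I$ and $\mathbb E|z|^2=\mathrm{df}(\lambda_0)/n\le Bc_0$. For sub-Gaussian rows, [10] gives $\|Z\|^2\le C(n\|\mathbb Ezz'\|+\mathbb E|z|^2)=O(1)$ with probability at least $1-e^{-n}$.

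For general $\kappa$, Minkowski's inequality and (A1) give $\max_i|z_i|^2\le U=O((\log n)^{2\kappa})$ with probability at least $1-n^{-2}$. The intrinsic dimension matrix Chernoff bound [20, Theorem 7.2.1] applies to independent positive semidefinite summands of norm at most $U$. If their mean sum has norm at most 1 and trace $O(n)$, it bounds the norm of the sum by $O(1+U\log n)$ with probability at least $1-n^{-2}$. Applying it to the truncated matrices $z_iz_i'$ proves (i).

For (ii) we use the small-ball method [15]. Let

$$V=\{v:|v|_\Sigma^2+B\lambda_0|v|^2/n\le2\}.$$

The Rademacher complexity of the linear forms in $V$ is at most $\sqrt{2\,\mathrm{df}(B\lambda_0)/n}\le\sqrt{2c_0}$. Let $\varphi:\mathbb R\to[0,1]$ be $2A$-Lipschitz, and take $c_0$ small. By symmetrization, contraction and bounded differences, with probability $1-e^{-cn}$ the sample mean of $\varphi(yx'v)$ is within $1/(10A)$ of its expectation for all $v\in V$. Two ramp functions, together with (A2) and Chebyshev's inequality, give:

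- (α) If $v\in V$ and $|v|_\Sigma=1$, at least $0.9n/A$ observations have $y_ix_i'v\le-1/(2A)$.
- (β) If $v\in V$, at most $0.2n/A$ observations have $|x_i'v|\ge6A$.

Call $v\ne0$ *visible* if $B\lambda_0|v|^2\le n|v|_\Sigma^2$. In that case $v/|v|_\Sigma\in V$.

Let $\hat\beta=\hat\beta(\lambda)$. Since $F_\lambda(\hat\beta)\le n$, we have $\lambda_0|\hat\beta|^2\le2n$. If $\hat\beta$ is visible, then (α) and $Q(\hat\beta)\le n$ give $|\hat\beta|_\Sigma\le3A^2$. Otherwise $|\hat\beta|_\Sigma^2\le2B$. In both cases $\hat\beta$ lies in a bounded multiple of $V$. By (β), all but $0.2n/A$ of its fitted values are $O(1)$.

If $\|\beta-\hat\beta\|_\lambda^2\le1/K$, then $|X(\beta-\hat\beta)|^2\le n$ by (i). So $\psi_j'(x_j'\beta)\ge c$ for all but $0.4n/A$ indices. For visible $v$, (α) now gives

$$v'\nabla^2F_\lambda^i(\beta)v\ge cn|v|_\Sigma^2+\lambda|v|^2.$$

For other $v$, the penalty alone contributes $\lambda|v|^2\ge v'S_\lambda v/(B+1)$. This proves (ii). ∎

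The same use of (α), with $\lambda_0=0$, shows that the boundedness hypothesis of Theorem 7 holds with high probability when $J$ is minimized at 0, (A2) holds and $p\le c_0n$. This covers $l_1$-penalized logistic regression for all $\lambda>0$.

## 5 Extensions

**Nearly separable data.** Assumptions (A2) and (A3) keep typical fitted values bounded. They exclude the limit $\lambda\to0$ on a separable sample, where the conditioning deteriorates. We prove no comparable bound there.

**Other kernels.** Theorem 2 applies to any finite-dimensional feature map, and its bounds do not involve $p$. For kernels whose feature space contains sharply localized functions, the constant $L$ in (2) can be large. The proof uses (2) only for specific leave-one-out vectors, so a weaker condition may suffice.

**Nonsmooth penalties.** Theorem 7 requires Gaussian rows and $n>p$, and it solves each penalized quadratic model exactly. We do not know whether it extends to general sub-Gaussian rows, or to the cheaper rule of [18] that updates the active set only after the Newton step.

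## References

[1] Allgower, E. L. & Georg, K. (1993). Continuation and path following. *Acta Numerica* 2.

[2] Bellec, P. C. & Tan, K. (2024). Uncertainty quantification for iterative algorithms in linear models with application to early stopping. Preprint.

[3] Bellec, P. C. & Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49.

[4] Böhning, D. & Lindsay, B. G. (1988). Monotonicity of quadratic-approximation algorithms. *Ann. Inst. Statist. Math.* 40.

[5] Dong, Q., Grigas, P. & Gupta, V. (2024). Beyond discretization: learning the optimal solution path. Preprint.

[6] Efron, B., Hastie, T., Johnstone, I. & Tibshirani, R. (2004). Least angle regression. *Annals of Statistics* 32.

[7] El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170.

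[8] El Karoui, N., Bean, D., Bickel, P. J., Lim, C. & Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS* 110.

[9] Friedman, J., Hastie, T. & Tibshirani, R. (2010). Regularization paths for generalized linear models via coordinate descent. *J. Statistical Software* 33.

[10] Koltchinskii, V. & Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.

[11] Lee, J. D., Sun, Y. & Saunders, M. A. (2014). Proximal Newton-type methods for minimizing composite functions. *SIAM J. Optimization* 24.

[12] Liu, H. & Grigas, P. (2023). New methods for parametric optimization via differential equations. arXiv:2306.08812.

[13] Ma, C., Wang, K., Chi, Y. & Chen, Y. (2020). Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20.

[14] Marteau-Ferey, U., Bach, F. & Rudi, A. (2019). Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS*. arXiv:1907.01771.

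[15] Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.

[16] Rahnama Rad, K. & Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *JRSS B* 82.

[17] Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Functional Analysis* 15.

[18] Rosset, S. (2004). Following curved regularized optimization solution paths. *NIPS* 17.

[19] Sur, P. & Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116. arXiv:1803.06964.

[20] Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8.

[21] Tran-Dinh, Q., Kyrillidis, A. & Cevher, V. (2014). An inexact proximal path-following algorithm for constrained convex minimization. *SIAM J. Optimization* 24.

[22] Zhu, Y. & Liu, R. (2021). An algorithmic view of $\ell_2$ regularization and some path-following algorithms. *JMLR* 22. arXiv:2107.03322.
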